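\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\frac{1}{t}\sum_{\tau=0}^{t-1}}
\newcommand{\wpo}{\quad(w.p.1)}

\begin{document}

\title{Probability 1 Lyapunov Optimization\\ with Second Moments and No Slater Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The drift-plus-penalty method bounds time average expectations in any feasible stochastic network with finite second moments. Neely showed that the same bounds hold with probability 1 if the constraints have slack and queue changes have bounded fourth moments. We show that the drift-plus-penalty algorithm needs neither extra assumption. Under feasibility and second moments alone, it meets all constraints and comes within $B/V$ of the optimal penalty with probability 1, where $B$ is the usual constant. No Lagrange multiplier is required. This follows from a general drift theorem with one error term, which measures the failure of the strong law for squared queue changes. When there is slack the error term is exact, and we determine the moment threshold at which it vanishes. Without slack, the proof uses the distance to a convex set as a Lyapunov function and controls its fluctuations by a volume argument.
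\end{abstract}

\section{Introduction}

Many network control problems ask for the smallest time average cost that is compatible with a list of time average constraints \cite{now}\cite{sno}. On each slot $t\in\{0,1,2,\ldots\}$ a controller sees an i.i.d.\ random event and takes an action. The action produces a penalty $y_0(t)$ and net inputs $y_1(t),\ldots,y_K(t)$ to $K$ actual or virtual queues. Writing $\overline y_k(t)$ for the average over the first $t$ slots, the problem is:
\begin{align}
\text{Minimize:}\quad & \limsup_{t\to\infty}\overline y_0(t) \label{eq:prob1}\\
\text{Subject to:}\quad & \limsup_{t\to\infty}\overline y_k(t)\le 0\quad\forall k\in\{1,\ldots,K\}. \label{eq:prob2}
\end{align}
The drift-plus-penalty algorithm fixes $V>0$ and minimizes $Vy_0(t)+\sum_kQ_k(t)y_k(t)$ on each slot, where $Q_k(t)$ is the backlog of queue $k$. Suppose the problem is feasible, the penalty has bounded first moments, and the net inputs have bounded second moments. Then the constraints hold in expectation, and for a second moment constant $B$ we have \cite{sno}\cite{simple}:
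\begin{equation}\label{eq:intro-mean}
\limsup_{t\to\infty}\E[\overline y_0(t)]\le y_0^{opt}+B/V .
\end{equation}
A network runs along a single sample path, so the more useful statement is:
\begin{equation}\label{eq:intro-as}
\limsup_{t\to\infty}\overline y_0(t)\le y_0^{opt}+B/V\wpo .
\end{equation}
Neely \cite{source} proved (\ref{eq:intro-as}) from a general theorem on quadratic Lyapunov drift, at the price of two main assumptions. The first is a fourth moment bound on queue changes. The second is a Slater condition: some policy must satisfy every constraint with slack $\epsilon>0$. This excludes equality constraints and critically loaded queues.

This paper removes both assumptions. The results are as follows.
\begin{itemize}
\item We prove a probability 1 drift-plus-penalty theorem that allows $\epsilon=0$ (Theorem \ref{thm:main}). Slack is replaced by a \emph{relative drift condition}, which the algorithm satisfies on every feasible problem. Hence (\ref{eq:intro-as}) holds under exactly the hypotheses listed above for (\ref{eq:intro-mean}) (Theorem \ref{thm:network}).
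\item For $\epsilon>0$ and bounded conditional second moments, Theorem \ref{thm:main} gives a necessary and sufficient condition for the probability 1 bound. It contains the main theorem of \cite{source}, with the same constants.
\item Examples show that the resulting moment threshold is sharp, and that the general theorem is false for $\epsilon=0$ if nothing replaces slack (Theorem \ref{thm:sharp}).
\end{itemize}

\subsection{On earlier probability 1 results}

The journal version \cite{journal} of \cite{source} also treats subquadratic Lyapunov functions. These lead to a different control rule, whereas we keep the standard one. Ribeiro \cite{ribeiro} gives probability 1 guarantees for a closely related stochastic dual algorithm on strictly feasible problems. Wei, Yu, and Neely \cite{wyn} obtain finite time, high probability bounds under a Slater condition and bounded increments.

Pemantle and Rosenthal \cite{pr} show that negative drift and conditional moments of order $2+\eta$ give uniformly bounded backlog moments of every order below $1+\eta$. Their theorem and a martingale strong law can be used to lower the exponent in \cite{source} from $4$ to $2+\eta$, when moments are conditioned on the full history. Our contribution for $\epsilon>0$ is the exact criterion at exponent $2$, where their bound fails.

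The case $\epsilon=0$ is the harder one. The proof in \cite{source} rests on convergence of $\sum_t\E[Q_k(t)^2]/t^2$. A critically loaded queue typically has $\E[Q_k(t)^2]$ of order $t$, so this series diverges, and the martingale part of the Lyapunov function fluctuates at order $t$. We know of no earlier proof of (\ref{eq:intro-as}) under feasibility alone, even for bounded penalties and inputs.

\subsection{Alternative assumptions and related techniques}

Convergence time and regret bounds in expectation are known when the Slater condition is replaced by assumptions on Lagrange multipliers \cite{simple}\cite{mirror}. Work in \cite{yll} avoids both assumptions in online convex optimization, a different model with a different algorithm.

Squared distance to a convex set is the potential function of Blackwell's approachability theorem \cite{blackwell}. Distance to a cone is used to prove state space collapse for max-weight scheduling in \cite{es}\cite{ms}, where the capacity regions are polyhedral. Our regions are arbitrary convex sets, and Lemma \ref{lem:geometry} takes the place of polyhedrality. Its proof charges the gaps between nested convex sets to a bounded monotone functional, an idea used with mean width in \cite{mp}.

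\subsection{Paper Outline}

Section \ref{sec:dpp} recalls the theorem of \cite{source} and states the new one. Section \ref{sec:tools} collects martingale tools, Section \ref{sec:proof} gives the proof, and Section \ref{sec:app} treats queueing networks. The appendices contain a standard truncation argument and the examples.

\section{Drift-Plus-Penalty Theorems}\label{sec:dpp}

Let $(\F_t)_{t\ge0}$ be a filtration, and write $\E_t$ for expectation given $\F_t$. We use $\E_t[X]$ whenever $\E_t[|X|]$ is finite with probability 1. Let $Q(t)\in\R^K$ be $\F_t$-measurable, and let $p(t)$ be a real $\F_{t+1}$-measurable penalty. For example, $\F_t$ can be generated by $Q(0),\ldots,Q(t),p(0),\ldots,p(t-1)$, as in \cite{source}. No moment of $Q(0)$ is assumed. All hypotheses are meant to hold with probability 1 for every $t$.

Fix weights $w_k>0$ and define:
\[
\ip{x}{z}=\sum_{k=1}^Kw_kx_kz_k,\qquad \norm{x}=\sqrt{\ip xx},\qquad |x|_1=\sum_{k=1}^K|x_k|,\qquad L(t)=\tfrac12\norm{Q(t)}^2 .
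\]
The queue change and its first two conditional moments are:
\[
d(t)=Q(t+1)-Q(t),\qquad m(t)=\E_t[d(t)],\qquad v(t)=\E_t[\norm{d(t)}^2].
\]
The Lyapunov drift is then:
\begin{equation}\label{eq:drift}
\Delta(t)=\E_t[L(t+1)-L(t)]=\ip{Q(t)}{m(t)}+\tfrac12v(t).
\end{equation}
The \emph{drift-plus-penalty condition}, with finite constants $B$, $p^*$, $V\ge0$, $\epsilon\ge0$, is:
\begin{equation}\label{eq:dpp}
\Delta(t)+V\E_t[p(t)]\le B+Vp^*-\epsilon|Q(t)|_1 .
\end{equation}

\begin{thm}\label{thm:old}
(Neely \cite[Theorem 2]{source}) Suppose (\ref{eq:dpp}) holds with $V>0$ and $\epsilon>0$. Suppose that $\E_t[p(t)]\ge p_{min}$, that $\sum_t\E[p(t)^2]/(t+1)^2<\infty$, and that $\E[d_k(t)^4\mid Q(t)]\le D$ for all $k$, where $p_{min}$ and $D$ are constants. Then with probability 1 we have $Q(t)/t\to0$ and:
\begin{equation}\label{eq:old}
\limsup_{t\to\infty}\avg p(\tau)\le p^*+\frac BV,\qquad
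\limsup_{t\to\infty}\avg|Q(\tau)|_1\le\frac{B+V(p^*-p_{min})}{\epsilon}.
\end{equation}
The conclusions about $Q(t)$ also hold when $V=0$.
\end{thm}

\subsection{Main Result}

We ask that the penalty obey the strong law:
\begin{equation}\label{eq:P}
\lim_{t\to\infty}\avg\big(p(\tau)-\E_\tau[p(\tau)]\big)=0\wpo .
\end{equation}
By Theorem \ref{thm:classical} below, this follows from the second moment assumption on $p(t)$ in Theorem \ref{thm:old}. We also ask for \emph{one} of the following two hypotheses.
\begin{itemize}
\item \textbf{(H1) Slack.} Condition (\ref{eq:dpp}) has $\epsilon>0$, and there are constants $p_{min}$, $D$ with $\E_t[p(t)]\ge p_{min}$ and $\E[\norm{d(t)}^2\mid Q(t)]\le D$.
\item \textbf{(H2) Relative drift.} There are constants $D$, $B_1\ge0$, $\kappa>0$ and a bounded deterministic set $\Gamma\subset\R^K$ containing $0$, such that $v(t)\le D$, $m(t)\in\Gamma$, and:
\begin{equation}\label{eq:relative}
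\Delta(t)\le B_1-\kappa h(Q(t)),\qquad\text{where } h(x)=\sup_{u\in\Gamma}\ip{x}{-u}.
\end{equation}
\end{itemize}
The value $h(Q(t))\geq 0$ is the largest first order decrease of $L(t)$ that a mean change in $\Gamma$ could produce. Condition (\ref{eq:relative}) says that the system achieves a fixed fraction of this, up to a constant. The function $h$ may vanish on an unbounded cone, so (H2) allows the time average backlog to be infinite.

The error term in our theorem is the extended real random variable $\Xi$ defined by:
\begin{equation}\label{eq:xi}
S(t)=\frac12\sum_{\tau=0}^{t-1}\big(\norm{d(\tau)}^2-v(\tau)\big),\qquad \Xi=\limsup_{t\to\infty}\frac{S(t)}t .
\end{equation}
Call $\phi:[0,\infty)\to[0,\infty)$ a \emph{gauge} if $\phi(0)=0$, $\phi(1)=1$, $\phi(s)/s$ is non-decreasing, and $\phi(s)/s^2$ is non-increasing.

\begin{thm}\label{thm:main}
(Lyapunov Optimization with Second Moments) Suppose (\ref{eq:dpp}) holds with $V\ge0$ and $\epsilon\ge0$, that (\ref{eq:P}) holds, and that either (H1) or (H2) holds.

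(a) With probability 1 we have $Q(t)/t\to0$ and:
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\avg\big[Vp(\tau)+\epsilon|Q(\tau)|_1\big]\le B+Vp^*+\Xi .
\end{equation}

(b) We have $\Xi=0$ with probability 1 under either of the following conditions:
\begin{itemize}
\item (M1) $\sup_t\E[\phi(\norm{d(t)}^2)]<\infty$ for a gauge $\phi$ with $\sum_{n\ge1}1/\phi(n)<\infty$.
\item (M2) There is an integrable $U\ge0$ with $\Pr[\norm{d(t)}^2>s\mid\F_t]\le\Pr[U>s]$ for all $s\ge0$.
\end{itemize}

(c) Under (H1), if (\ref{eq:dpp}) is an equality for all $t$, then (\ref{eq:main}) is an equality with probability 1.
\end{thm}

Suppose $\Xi=0$. If $V>0$, dropping the backlog term in (\ref{eq:main}) gives the first bound in (\ref{eq:old}). Under (H1), condition (\ref{eq:P}) shows that the $\liminf$ time average of $p(t)$ is at least $p_{min}$, which gives the second bound. Theorem \ref{thm:old} is therefore contained in the case (H1), (M1) with $\phi(s)=s^2$. Condition (M1) already holds if the unconditional moments $\E[\norm{d(t)}^2\log^{1+\eta}(e^2+\norm{d(t)}^2)]$ are bounded for some $\eta\in(0,1]$. Condition (M2) needs no logarithm.

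Part (c) shows that the error term cannot be improved for any queue process. Indeed, suppose (H1) holds and $V>0$, and replace the penalty by $p^*+(B-\Delta(t)-\epsilon|Q(t)|_1)/V$. This is $\F_t$-measurable, is at least $p_{min}$, and makes (\ref{eq:dpp}) an equality. Thus the bound $B+Vp^*$ holds in (\ref{eq:main}) for all admissible penalties \emph{if and only if} $\Xi\le0$ with probability 1.

\begin{thm}\label{thm:sharp}
(Sharpness) (a) Let $\phi$ be a gauge with $\sum_n1/\phi(n)=\infty$. There is a system with $K=1$ that satisfies (\ref{eq:dpp}), (\ref{eq:P}), (H1), and $\E_t[\phi(d(t)^2)]\le3/2$, for which both upper limits in (\ref{eq:old}) are infinite with probability 1.

(b) Let $V\ge1$. There is a system with $K=1$, $|d(t)|\le1$, $p(t)\in\{0,1\}$, and $\Xi=0$ that satisfies (\ref{eq:dpp}) with $B=1/2$ and $p^*=\epsilon=0$, for which $\limsup_t\avg p(\tau)=1$ with probability 1.
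\end{thm}
\begin{IEEEproof}
The constructions are in Appendix B.
\end{IEEEproof}

\subsection{Consequences for Queue Stability}

Taking $V=0$ and $p(t)=0$ gives a characterization of sample path stability.

\begin{cor}\label{cor:stability}
Suppose $\Delta(t)\le B-\epsilon|Q(t)|_1$ with $\epsilon>0$, and $v(t)\le D$. Then, outside an event of probability zero:
\[
\limsup_{t\to\infty}\avg|Q(\tau)|_1<\infty\quad\Longleftrightarrow\quad\limsup_{t\to\infty}\avg\norm{d(\tau)}^2<\infty .
\]
Under (M1) or (M2), the upper limit on the left is at most $B/\epsilon$.
\end{cor}

Six forms of stability are derived in \cite{source} from this drift condition and fourth moments. Three concern expectations and need only $\E[L(0)]<\infty$. The other three are rate stability, the bound $B/\epsilon$ above, and its consequence that the long run fraction of slots with $|Q_k(t)|>q$ vanishes as $q\to\infty$. Hence all six hold under the hypotheses of the corollary, given $\E[L(0)]<\infty$ and (M1) or (M2).

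\section{Martingale Tools for Time Averages}\label{sec:tools}

\subsection{Strong Laws and a Moment Inequality}

In this subsection $X(t)$ is real and $\F_{t+1}$-measurable. The next two facts are classical. See \cite[Theorems 2.18 and 2.12]{hh}, the latter combined with Doob's maximal inequality.

\begin{thm}\label{thm:classical}
(a) (Kolmogorov's strong law for martingales) If $\sum_t\E[X(t)^2]/(t+1)^2<\infty$, then:
\begin{equation}\label{eq:slln}
\lim_{t\to\infty}\avg\big(X(\tau)-\E_\tau[X(\tau)]\big)=0\wpo .
\end{equation}

(b) (Burkholder--Rosenthal inequality) If $\E_t[X(t)]=0$ for all $t$ and $r\ge2$, then for a constant $C_r$ depending only on $r$:
\[
\E\Big[\max_{t\le T}\Big|\sum_{\tau<t}X(\tau)\Big|^r\Big]\le C_r\,\E\Big[\Big(\sum_{t<T}\E_t[X(t)^2]\Big)^{r/2}+\sum_{t<T}|X(t)|^r\Big].
\]
\end{thm}

The following variants are also standard. The first goes back to Chung \cite{chung}.

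\begin{lem}\label{lem:slln}
The limit (\ref{eq:slln}) holds in each of these cases:

(i) $\sup_t\E[\phi(|X(t)|)]<\infty$ for a gauge $\phi$ with $\sum_n1/\phi(n)<\infty$.

(ii) $\Pr[|X(t)|>s\mid\F_t]\le\Pr[U>s]$ for all $t$ and $s\ge0$, where $U\ge0$ is integrable.
\end{lem}
\begin{IEEEproof}
A proof is included in Appendix A.
\end{IEEEproof}

\subsection{Growth of the Lyapunov Function}

The next lemma is a weighted supermartingale argument of the type in \cite{rs}. It uses no uniform moment bound on $d(t)$.

\begin{lem}\label{lem:growth}
Suppose $\Delta(t)\le B_1-c\norm{Q(t)}$ with constants $B_1,c\ge0$. Fix $\theta>0$, and put $a_t=(t+1)^{-1-\theta}$ and $\chi_t=1\{a_tL(t)\le1\}$.

(a) With probability 1, $a_tL(t)\to0$. In particular $\chi_t=1$ for all large $t$, and $Q(t)/t\to0$.

(b) If $c>0$, then $\sum_ta_t\E[\chi_t\norm{Q(t)}]<\infty$.
\end{lem}
\begin{IEEEproof}
For each integer $A$, the process $1\{L(0)\le A\}\,[a_tL(t)+B_1\sum_{\tau\ge t}a_\tau]$ is a non-negative supermartingale. Hence $a_tL(t)$ is bounded with probability 1. Using this with $\theta/2$ in place of $\theta$ gives $a_tL(t)\to0$. The case $\theta=1$ gives $Q(t)/t\to0$.

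For (b), let $W(t)=\min[a_tL(t),1]$. Checking the cases $\chi_t=1$ and $\chi_t=0$ separately gives:
\[
\E_t[W(t+1)]\le\min\big[a_t(L(t)+\Delta(t)),1\big]\le W(t)+a_tB_1-c\,a_t\chi_t\norm{Q(t)} .
\]
Take expectations, sum over $t$, and use $0\le W(t)\le1$.
\end{IEEEproof}

\section{The Time Average of the Drift --- Proving Theorem \ref{thm:main}}\label{sec:proof}

The main theorem reduces to the following statement about the queues alone.

\begin{thm}\label{thm:drift}
(a) Suppose $\Delta(t)\le B_1-c\norm{Q(t)}$ with $B_1\ge0$ and $c>0$, and $\E[\norm{d(t)}^2\mid Q(t)]\le D$. Then:
\[
\limsup_{t\to\infty}\avg[-\Delta(\tau)]=\Xi\wpo .
\]

(b) Suppose (H2) holds. Then:
\[
\limsup_{t\to\infty}\avg[-\Delta(\tau)]\le\Xi\wpo .
\]
\end{thm}

\subsection{Systems with Slack}

\begin{IEEEproof}[Proof of Theorem \ref{thm:drift}(a)]
Let $M(t)=\sum_{\tau<t}\ip{Q(\tau)}{d(\tau)-m(\tau)}$. Expanding $L(\tau+1)$ and using (\ref{eq:drift}) gives:
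\begin{equation}\label{eq:identity}
-\sum_{\tau<t}\Delta(\tau)=S(t)+M(t)+L(0)-L(t).
\end{equation}
Apply Lemma \ref{lem:growth} with $\theta=1/16$, so that:
\begin{equation}\label{eq:summable}
\sum_t(t+1)^{-17/16}\,\E[\chi_t\norm{Q(t)}]<\infty .
\end{equation}
The indicator $\chi_t$ is a function of $Q(t)$, and $\chi_t\norm{Q(t)}\le\sqrt2(t+1)^{17/32}$. Therefore:
\[
\sum_t\frac{\E[\chi_t\ip{Q(t)}{d(t)}^2]}{(t+1)^2}\le D\sum_t\frac{\E[\chi_t\norm{Q(t)}^2]}{(t+1)^2}\le\sqrt2D\sum_t\frac{\E[\chi_t\norm{Q(t)}]}{(t+1)^{47/32}}<\infty .
\]
Since $\chi_t=1$ for large $t$, Theorem \ref{thm:classical}(a) gives $M(t)/t\to0$ with probability 1. As $L(t)\ge0$, identity (\ref{eq:identity}) shows that the upper limit is at most $\Xi$.

For the reverse inequality, we move from $t$ to a nearby slot on which the backlog is small. By (\ref{eq:summable}), the series $\sum_t(t+1)^{-17/16}\norm{Q(t)}$ converges with probability 1, and so $\sum_{\tau\le2t}\norm{Q(\tau)}=O(t^{17/16})$. Hence for each $t\geq 1$ there is a slot $t'\in[t,t+t^{3/4}]$ with $\norm{Q(t')}=O(t^{5/16})$. In particular $L(t')=o(t)$.

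We claim that $\sum_{t\le\tau<t'}v(\tau)=o(t)$. Call $\tau$ \emph{high} if $\norm{Q(\tau)}>(\tau+1)^{1/16}$. Conditioning on $Q(\tau)$ and using (\ref{eq:summable}) gives:
\[
\sum_\tau\frac{\E[\chi_\tau v(\tau)1\{\tau\text{ high}\}]}{\tau+1}\le D\sum_\tau\frac{\E[\chi_\tau\norm{Q(\tau)}]}{(\tau+1)^{17/16}}<\infty .
\]
By Kronecker's lemma, the high slots up to $2t$ contribute $o(t)$ with probability 1. On every slot, (\ref{eq:drift}) gives:
\[
\tfrac12v(\tau)\le B_1+\norm{Q(\tau)}\sqrt{v(\tau)}\le B_1+\norm{Q(\tau)}^2+\tfrac14v(\tau).
\]
So each remaining slot in $[t,t')$ has $v(\tau)=O(t^{1/8})$, and together they contribute $O(t^{7/8})$. This proves the claim.

It follows that $S(t')\ge S(t)-o(t)$. Then (\ref{eq:identity}) gives $-\sum_{\tau<t'}\Delta(\tau)\ge S(t)-o(t)$. Since $t'/t\to1$, the upper limit is at least $\Xi$.
\end{IEEEproof}

\subsection{A Lyapunov Function for Systems without Slack}

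Now assume (H2). Here $M(t)/t$ need not tend to zero, so we change the Lyapunov function. The function $h$ is finite, non-negative, convex, and positively homogeneous. Fix $\delta>0$ and define:
\[
\mathcal C=\{x\in\R^K:h(x)\le\delta\},\qquad\rho(x)=\min_{z\in\mathcal C}\norm{x-z}.
\]
The set $\mathcal C$ is closed and convex, contains $0$, and may be unbounded. Let $P(t)$ be the point of $\mathcal C$ nearest to $Q(t)$, and put:
\[
G(t)=Q(t)-P(t),\qquad N(t)=\sum_{\tau<t}\ip{G(\tau)}{d(\tau)-m(\tau)} .
\]

\begin{lem}\label{lem:pathwise}
With probability 1, for all $t$:
\begin{equation}\label{eq:pathwise}
-\sum_{\tau<t}\Delta(\tau)\le\tfrac12\rho(Q(0))^2+\delta t+S(t)+N(t).
\end{equation}
\end{lem}
\begin{IEEEproof}
Since $P(t)\in\mathcal C$, we have $\rho(Q(t+1))\le\norm{G(t)+d(t)}$. Since $m(t)\in\Gamma$, we have $\ip{P(t)}{-m(t)}\le h(P(t))\le\delta$, and so $\ip{G(t)}{m(t)}\le\ip{Q(t)}{m(t)}+\delta$. Thus:
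\begin{align*}
\tfrac12\rho(Q(t+1))^2-\tfrac12\rho(Q(t))^2&\le\ip{G(t)}{d(t)}+\tfrac12\norm{d(t)}^2\\
&\le\Delta(t)+\delta+\ip{G(t)}{d(t)-m(t)}+\tfrac12\big(\norm{d(t)}^2-v(t)\big).
\end{align*}
Summing over slots and dropping the final value of $\rho^2/2$ proves the lemma.
\end{IEEEproof}

It remains to show that $N(t)=o(t)$. Over $T=4^n$ slots, $Q(t)$ can reach size $2^n$, and we need $G(t)$ to be smaller than this by a factor that has a summable power. The drift condition controls only $h(Q(t))$, and $h$ can be very flat near its zero set. The next lemma shows that flatness can cause only a summable loss over all scales.

\begin{lem}\label{lem:geometry}
There are numbers $\gamma_n\ge0$ with $\sum_{n\ge0}\gamma_n<\infty$ such that, for all $x\in\R^K$ and $n\ge0$:
\begin{equation}\label{eq:geometry}
\left(\frac{\rho(x)}{2^n}\right)^{K+1}\le\gamma_n\,h(x)\left(1+\frac{\norm x}{2^n}\right)^{K+2}.
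\end{equation}
\end{lem}
\begin{IEEEproof}
Let $\mathbb B$ be the closed unit ball of $\norm\cdot$. For $s>0$ define:
\[
H_s=\{z\in\mathbb B:h(z)\le s\},\qquad F(s)=\frac{\mathrm{vol}(H_s+\mathbb B)}{\mathrm{vol}(\mathbb B)}.
\]
The sets $H_s$ are compact and convex, contain $0$, and increase with $s$. So $F$ is non-decreasing with values in $[1,2^K]$.

\emph{Step 1.} We show that if $R>0$, $b\ge\delta$, $\norm x\le R$, and $h(x)\le b$, then:
\begin{equation}\label{eq:volume}
\left(\frac{\rho(x)}{2R}\right)^K\le F(b/R)-F(\delta/R).
\end{equation}
Let $y=x/R\in H_{b/R}$. Let $z$ be the point of $H_{\delta/R}$ nearest to $y$, and put $\ell=\norm{y-z}\le1$. Since $Rz\in\mathcal C$, we have $\rho(x)\le R\ell$. We may assume $\ell>0$, and we put $u=(y-z)/\ell$.

By the nearest point property, every $\xi\in H_{\delta/R}+\mathbb B$ satisfies $\ip{\xi-z}{u}\le1$. Consider the open ball with center $y+(1-\ell/2)u$ and radius $\ell/2$. It lies in $y+\mathbb B\subset H_{b/R}+\mathbb B$, and each of its points $\xi$ satisfies $\ip{\xi-z}{u}>1$. It is therefore disjoint from $H_{\delta/R}+\mathbb B$. Its volume is $(\ell/2)^K\mathrm{vol}(\mathbb B)$, which proves (\ref{eq:volume}).

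\emph{Step 2.} For integers $j$ define:
\[
f_j=F(\delta2^{1-j})-F(\delta2^{-j}),\qquad g_j=\sum_{l\ge0}2^{-l}f_{j-l},\qquad\tilde g_j=\sum_{l\ge0}2^{-l}g_{j+l}.
\]
These are non-negative. The sum of the $f_j$ telescopes and is at most $2^K$, so $\sum_j\tilde g_j\le2^{K+2}$. We show that:
\begin{equation}\label{eq:scale}
\rho(x)^K\le2^{(j+1)K}g_j\,h(x)/\delta\qquad\text{whenever }\norm x\le2^j .
\end{equation}
If $h(x)\le\delta$ then $\rho(x)=0$. Otherwise choose $i\ge1$ with $\delta2^{i-1}<h(x)\le\delta2^i$. Then (\ref{eq:volume}) with $R=2^j$ and $b=\delta2^i$ gives:
\[
\left(\frac{\rho(x)}{2^{j+1}}\right)^K\le\sum_{l=0}^{i-1}f_{j-l}\le2^{i-1}g_j\le g_j\,h(x)/\delta .
\]

\emph{Step 3.} Given $x$ and $n$, put $\sigma=1+\norm x/2^n$. Let $l\ge0$ be the least integer with $\norm x\le2^{n+l}$. Then $2^l\le2\sigma$ and $g_{n+l}\le2^l\tilde g_n$. By (\ref{eq:scale}) with $j=n+l$:
\[
(\rho(x)/2^n)^K\le2^K2^{l(K+1)}\tilde g_n\,h(x)/\delta\le2^{2K+1}\sigma^{K+1}\tilde g_n\,h(x)/\delta .
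\]
Also $\rho(x)/2^n\le\sigma$, because $0\in\mathcal C$. Multiplying the two bounds proves (\ref{eq:geometry}) with $\gamma_n=2^{2K+1}\tilde g_n/\delta$.
\end{IEEEproof}

\subsection{Bounding the Fluctuations}

The right side of (\ref{eq:geometry}) involves high powers of the backlog, while $d(t)$ has only two moments. We handle this by discarding a sample path after its first very large jump. Fix an integer $A\ge1$ and define the $\F_t$-measurable indicator:
\[
I_t=1\big\{\norm{Q(0)}\le A,\text{ and }\norm{d(\tau)}\le A\sqrt{\tau+1}\text{ for all }\tau<t\big\}.
\]
Below, $c_1,c_2,\ldots$ are finite constants that do not depend on $t$, $T$, or $n$.

\begin{lem}\label{lem:moment}
Under (H2), there is a constant $c_1$ such that for all integers $T\ge1$:
\[
\frac1T\sum_{t<T}\E\left[I_t\,h(Q(t))\left(1+\frac{\norm{Q(t)}}{\sqrt T}\right)^{K+2}\right]\le c_1 .
\]
\end{lem}
\begin{IEEEproof}
Put $q=K+3$ and $Y(t)=1+L(t)/T$. Then $\norm{Q(t)}/\sqrt T\le2Y(t)$. Fix $t<T$ and abbreviate:
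\[
Y=Y(t),\qquad s=\frac{\norm{d(t)}}{\sqrt T},\qquad\beta=Y(t+1)-Y=\frac{\ip{Q(t)}{d(t)}}T+\frac{s^2}2 .
\]
We claim that for a suitable $c_2\ge2q$:
\begin{equation}\label{eq:taylor}
I_{t+1}Y(t+1)^q\le I_t\big[Y^q+qY^{q-1}\beta+c_2Y^qs^2\big].
\end{equation}
If $s\le A$, then $|\beta/Y|\le(2+A)s\le(2+A)A$. Taylor's theorem for $(1+\beta/Y)^q$ on this bounded range shows that the bracket is at least $Y(t+1)^q$ when $c_2$ is large enough. Since $I_{t+1}\le I_t$, the claim holds in this case. If $s>A$, then $I_{t+1}=0$, because $t+1\le T$. Also $s>1$, so $\beta\ge-2Ys\ge-2Ys^2$ and the bracket is non-negative. This proves (\ref{eq:taylor}).

The variable $I_tY(t)$ is bounded, so $\mu_t=\E[I_tY(t)^q]$ is finite. By (H2), we have $\E_t[\beta]\le(B_1-\kappa h(Q(t)))/T$ and $\E_t[s^2]\le D/T$. Put $c_3=qB_1+c_2D$. Taking expectations in (\ref{eq:taylor}) and using $Y\geq 1$ gives:
\[
\mu_{t+1}+\frac{q\kappa}T\,\E\big[I_th(Q(t))Y(t)^{q-1}\big]\le\Big(1+\frac{c_3}T\Big)\mu_t .
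\]
Hence $\mu_t\le e^{c_3}\mu_0$ for $t\le T$, where $\mu_0\le(1+A^2)^q$. Summing over $t<T$ then gives:
\[
\frac{q\kappa}T\sum_{t<T}\E\big[I_th(Q(t))Y(t)^{K+2}\big]\le(1+c_3e^{c_3})(1+A^2)^q .
\]
The lemma follows because $1+\norm{Q(t)}/\sqrt T\le3Y(t)$.
\end{IEEEproof}

\begin{lem}\label{lem:N}
Under (H2), $N(t)/t\to0$ almost surely on the event $\Omega_A=\{I_t=1\text{ for all }t\}$.
\end{lem}
\begin{IEEEproof}
Put $r=K+1\ge2$. For $n\ge0$ let $T=4^n$ and define:
\[
Z_n=\frac1T\sum_{t<T}I_t\left(\frac{\norm{G(t)}}{\sqrt T}\right)^r .
\]
Since $\norm{G(t)}=\rho(Q(t))$, Lemmas \ref{lem:geometry} and \ref{lem:moment} give $\E[Z_n]\le c_1\gamma_n$. Thus $\sum_n\E[Z_n]<\infty$, and $Z_n\to0$ with probability 1.

For $t<T$ define:
\[
d_n'(t)=d(t)1\{\norm{d(t)}\le A\sqrt T\},\qquad m_n'(t)=\E_t[d_n'(t)],\qquad X_n(t)=I_t\ip{G(t)}{d_n'(t)-m_n'(t)} .
\]
Then $\E_t[X_n(t)]=0$, $\E_t[X_n(t)^2]\le DI_t\norm{G(t)}^2$, and $|X_n(t)|\le2A\sqrt T\,I_t\norm{G(t)}$. Using Jensen's inequality in the first line, we obtain:
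\begin{align*}
\Big(\sum_{t<T}\E_t[X_n(t)^2]\Big)^{r/2}&\le D^{r/2}T^r\Big(\frac1T\sum_{t<T}I_t\frac{\norm{G(t)}^2}T\Big)^{r/2}\le D^{r/2}T^rZ_n,\\
\sum_{t<T}\E_t[|X_n(t)|^r]&\le D(2A\sqrt T)^{r-2}\sum_{t<T}I_t\norm{G(t)}^r=D(2A)^{r-2}T^rZ_n .
\end{align*}
Let $W_n=\frac1T\max_{t\le T}|\sum_{\tau<t}X_n(\tau)|$. Theorem \ref{thm:classical}(b) gives $\E[W_n^r]\le c_4\E[Z_n]$. This is summable, so $W_n\to0$ with probability 1.

On $\Omega_A$ we have $d_n'(t)=d(t)$ for all $t<T$. In addition:
\[
\norm{m(t)-m_n'(t)}\le\E_t\big[\norm{d(t)}1\{\norm{d(t)}>A\sqrt T\}\big]\le\frac D{A\sqrt T}.
\]
Therefore, on $\Omega_A$:
\[
\frac1T\max_{t\le T}|N(t)|\le W_n+\frac DA\cdot\frac1T\sum_{t<T}I_t\frac{\norm{G(t)}}{\sqrt T}\le W_n+\frac DAZ_n^{1/r}\longrightarrow0 .
\]
For $4^{n-1}<t\le4^n$, the ratio $|N(t)|/t$ is at most four times the left side.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:drift}(b)]
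There is nothing to prove on $\{\Xi=\infty\}$. On $\{\Xi<\infty\}$, the bound $\norm{d(t)}^2\le2S(t+1)+D(t+1)$ shows that $\sup_t\norm{d(t)}/\sqrt{t+1}$ is finite. So almost every such path lies in $\Omega_A$ for some integer $A$. Lemmas \ref{lem:pathwise} and \ref{lem:N} then bound the upper limit by $\Xi+\delta$. Let $\delta$ decrease to $0$ along a sequence.
\end{IEEEproof}

\subsection{Completing the Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:stability}}

Under (H1), condition (\ref{eq:dpp}) gives the drift hypothesis of Theorem \ref{thm:drift}(a), with $B_1=\max[B+V(p^*-p_{min}),0]$ and $c=\epsilon/\sqrt{\max_kw_k}$. Under (H2), Theorem \ref{thm:drift}(b) applies. In both cases $\Delta(t)\le B_1$, so $Q(t)/t\to0$ by Lemma \ref{lem:growth}.

Averaging (\ref{eq:dpp}) and using (\ref{eq:P}) gives, with probability 1:
\[
\avg\big[Vp(\tau)+\epsilon|Q(\tau)|_1\big]\le B+Vp^*+\avg[-\Delta(\tau)]+o(1).
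\]
This is an equality when (\ref{eq:dpp}) is. Parts (a) and (c) of Theorem \ref{thm:main} now follow from Theorem \ref{thm:drift}. Part (b) is Lemma \ref{lem:slln} with $X(t)=\norm{d(t)}^2$.

In Corollary \ref{cor:stability} we have $0\le v(t)\le D$, so the condition on the right is equivalent to $\Xi<\infty$. By (\ref{eq:main}), the upper limit on the left is at most $(B+\Xi)/\epsilon$. Conversely, (\ref{eq:drift}) gives $-\Delta(t)\le\sqrt D\norm{Q(t)}$. Theorem \ref{thm:drift}(a) then gives $\Xi\le\sqrt D\limsup_t\avg\norm{Q(\tau)}$, which proves the other implication.

\section{Applications}\label{sec:app}

We return to problem (\ref{eq:prob1})--(\ref{eq:prob2}), with all weights $w_k=1$. Let $\omega(t)$ be i.i.d.\ and independent of $Q(0)\ge0$. The controller observes $\omega(t)$ and chooses $\alpha(t)\in\mathcal A_{\omega(t)}$. This determines $y_k(t)=\hat y_k(\alpha(t),\omega(t))$ for $0\le k\le K$, where the functions $\hat y_k$ are measurable. Write $y(t)=(y_1(t),\ldots,y_K(t))$. The queues evolve by:
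\begin{equation}\label{eq:update}
Q_k(t+1)=\max[Q_k(t)+y_k(t),0].
\end{equation}
This covers the network model of \cite{source}. For an actual queue, $y_k(t)$ is arrivals minus offered service. For a virtual queue, it is a constrained penalty. An equality constraint is a pair of opposite inequalities.

To allow randomization, we let $\omega(t)$ include an independent uniform variable on which $\hat y_k$ and $\mathcal A_\omega$ do not depend. Let $\F_t$ be generated by $Q(0),\omega(0),\ldots,\omega(t-1)$. A \emph{causal} policy chooses $\alpha(t)$ as a measurable function of these variables and $\omega(t)$.

\subsection{Moments and Feasibility}

An \emph{$\omega$-only} policy is a measurable map $\pi$ with $\pi(\omega)\in\mathcal A_\omega$. Assume there are constants $D_0$, $B$ such that every $\omega$-only policy satisfies:
\begin{equation}\label{eq:moments}
\E[|y_0(t)|]\le D_0,\qquad\tfrac12\E[\norm{y(t)}^2]\le B .
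\end{equation}
Let $\mathcal R\subset\R\times\R^K$ be the closure of the set of means $\E[(y_0(t),y(t))]$ of $\omega$-only policies. It is compact by (\ref{eq:moments}) and convex by randomization. Assume \emph{feasibility}: some $(z_0,z)\in\mathcal R$ has $z\le0$ entrywise. Let $y_0^{opt}$ be the least such $z_0$.

When the past is held fixed, a causal policy acts on slot $t$ as an $\omega$-only policy. Hence $\E_t[(y_0(t),y(t))]\in\mathcal R$, and (\ref{eq:moments}) holds conditionally on $\F_t$. Because (\ref{eq:moments}) is assumed for all $\omega$-only policies, it also gives the domination required by (M2).

\begin{lem}\label{lem:envelope}
There is an integrable $U\ge0$ such that, under every causal policy:
\[
\Pr\big[|y_0(t)|+\norm{y(t)}^2>s\mid\F_t\big]\le\Pr[U>s]\qquad\forall s\ge0 .
\]
\end{lem}
\begin{IEEEproof}
For an $\omega$-only policy $\pi$, let $U_\pi(\omega)$ be the resulting value of $|y_0|+\norm y^2$. Given $\pi$ and $\pi'$, the policy that uses $\pi$ on $\{U_\pi\ge U_{\pi'}\}$ and $\pi'$ elsewhere has value $\max[U_\pi,U_{\pi'}]$. The essential supremum of a family closed under maxima is the almost sure limit of a non-decreasing sequence from the family \cite[Proposition VI-1-1]{neveu}. So the essential supremum $U$ of the $U_\pi$ has $\E[U]\le D_0+2B$. Holding the past fixed gives the conditional bound.
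\end{IEEEproof}

By Lemmas \ref{lem:envelope} and \ref{lem:slln}(ii), each of $y_0(t),\ldots,y_K(t)$ obeys the strong law (\ref{eq:slln}). Since $\mathcal R$ is convex, the distance from $(\overline y_0(t),\overline y(t))$ to $\mathcal R$ tends to zero with probability 1. By compactness, under any causal policy, almost every path that satisfies (\ref{eq:prob2}) has:
\begin{equation}\label{eq:converse}
\liminf_{t\to\infty}\overline y_0(t)\ge y_0^{opt}.
\end{equation}
The same argument shows that (\ref{eq:prob2}) has probability zero if feasibility fails.

\subsection{The Algorithm and Its Performance}

Fix $V>0$ and $C\ge0$. As in \cite{source}, a \emph{$C$-additive approximation} of the drift-plus-penalty algorithm is a causal policy whose action on each slot comes within $C$ of the infimum, over $\alpha\in\mathcal A_{\omega(t)}$, of:
\[
V\hat y_0(\alpha,\omega(t))+\sum_{k=1}^KQ_k(t)\hat y_k(\alpha,\omega(t)).
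\]

\begin{thm}\label{thm:network}
(Performance without a Slater Condition) Assume (\ref{eq:moments}) and feasibility. Under any $C$-additive approximation, the following hold with probability 1.

(a) $Q(t)/t\to0$, and the constraints (\ref{eq:prob2}) are satisfied.

(b) The time average penalty satisfies:
\[
y_0^{opt}\le\liminf_{t\to\infty}\overline y_0(t)\le\limsup_{t\to\infty}\overline y_0(t)\le y_0^{opt}+\frac{B+C}V .
\]

(c) For every $(z_0,z)\in\mathcal R$ with $z\le0$:
\[
\limsup_{t\to\infty}\avg\sum_{k=1}^K|z_k|Q_k(\tau)\le B+C+V(z_0-y_0^{opt}).
\]
\end{thm}

Part (c) gives an $O(V)$ time average backlog to each queue that can be given slack, even when other queues are critically loaded. If all queues can be given slack $\epsilon$, it yields the backlog bound of \cite{source}.

\begin{IEEEproof}
We start from the usual comparison \cite{sno}. Squaring (\ref{eq:update}) gives $\Delta(t)\le B+\ip{Q(t)}{\E_t[y(t)]}$. Comparing the chosen action with that of an $\omega$-only policy with mean $(z_0,z)$ gives:
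\begin{equation}\label{eq:compare}
\Delta(t)+V\E_t[y_0(t)]\le B+C+Vz_0+\ip{Q(t)}z .
\end{equation}
By taking a countable dense set of such means, we see that with probability 1 this holds for all $(z_0,z)\in\mathcal R$ at once.

We next verify (H2). Define:
\[
\Gamma=\big\{u\in\R^K:\norm u^2\le2B,\text{ and }u\ge z\text{ for some }(z_0,z)\in\mathcal R\big\}.
\]
Feasibility says that $0\in\Gamma$. Since $Q(t)\ge0$, the update (\ref{eq:update}) gives $d(t)\ge y(t)$ entrywise and $\norm{d(t)}\le\norm{y(t)}$. Hence $v(t)\le2B$ and $m(t)\in\Gamma$. Again because $Q(t)\ge0$:
\[
h(Q(t))\le\max_{(z_0,z)\in\mathcal R}\ip{Q(t)}{-z}.
\]
Use a maximizer in (\ref{eq:compare}), and note that $|z_0|$ and $|\E_t[y_0(t)]|$ are at most $D_0$. This gives:
\[
\Delta(t)\le B+C+2VD_0-h(Q(t)).
\]
So (H2) holds with $\kappa=1$. Lemma \ref{lem:envelope} gives (M2), and thus $\Xi=0$.

Lemma \ref{lem:growth} gives $Q(t)/t\to0$, and (\ref{eq:update}) gives $\overline y_k(t)\le Q_k(t)/t$. This proves (a), and hence (\ref{eq:converse}). Now average (\ref{eq:compare}) for a point with $z\le0$. Theorem \ref{thm:drift}(b) and the strong law for $y_0(t)$ give:
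\[
\limsup_{t\to\infty}\Big[V\overline y_0(t)+\avg\sum_{k=1}^K|z_k|Q_k(\tau)\Big]\le B+C+Vz_0\wpo .
\]
Choosing a point with $z_0=y_0^{opt}$ proves the upper bound in (b). Combining the same inequality with (\ref{eq:converse}) proves (c).
\end{IEEEproof}

\section{Conclusions}

For networks with i.i.d.\ events, the sample path guarantee of the drift-plus-penalty algorithm holds under the same assumptions, and with the same constant, as its guarantee in expectation. For general processes with slack and bounded conditional second moments, the only obstruction is a failure of the strong law for squared queue changes. Without slack the drift-plus-penalty condition is not enough, but the relative drift condition restores the result. The argument in that case is asymptotic and gives no bound on convergence time.

\section*{Appendix A --- Proof of Lemma \ref{lem:slln}}

By treating positive and negative parts separately, we may assume $X(t)\ge0$. Put $n=t+1$, $X'(t)=\min[X(t),n]$, and $X''(t)=X(t)-X'(t)$.

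In case (i), the monotonicity properties of a gauge give:
\[
\frac{X'(t)^2}{n^2}\le\frac{\phi(X(t))}{\phi(n)},\qquad\frac{X''(t)}n\le\frac{\phi(X(t))}{\phi(n)} .
\]
By the first inequality, Theorem \ref{thm:classical}(a) applies to $X'(t)$. By the second, the series $\sum_t(X''(t)+\E_t[X''(t)])/(t+1)$ has finite mean. Kronecker's lemma then shows that the time averages of $X''(t)$ and $\E_t[X''(t)]$ tend to zero with probability 1.

In case (ii), we have $\E[X'(t)^2]\le\E[\min[U,n]^2]$. Also $\sum_{n\ge1}\min[s,n]^2/n^2\le\int_0^\infty\min[s^2/x^2,1]\,dx=2s$ for $s\geq 0$. So Theorem \ref{thm:classical}(a) again applies to $X'(t)$. Since $\sum_n\Pr[U>n]<\infty$, the Borel--Cantelli lemma gives $X''(t)=0$ for all large $t$. Finally, $\E_t[X''(t)]\le\E[\max[U-n,0]]\to0$.

\section*{Appendix B --- Proof of Theorem \ref{thm:sharp}}

Both examples use $w_1=1$ and $Q(0)=0$. The first uses rare jumps followed by slow draining, as does an example in \cite{pr}.

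\begin{IEEEproof}[Proof of part (a)]
Since $\phi$ is non-decreasing, $\sum_t1/\phi(j(t+1))=\infty$ for each integer $j\ge1$. Split the slots into consecutive finite blocks so that the sum of $1/\phi(j(t+1))$ over block $j$ is at least $1$. Put $s_t=j(t+1)$ on block $j$. Then $s_t/t\to\infty$ and $\sum_t1/\phi(s_t)=\infty$.

Let the arrivals $a(t)$ be independent, equal to $\sqrt{s_t}$ with probability $1/(2\phi(s_t))$ and to $0$ otherwise. Let $\F_t$ be generated by the arrivals before slot $t$, and let $Q(t+1)=\max[Q(t)+a(t)-1,0]$. Since $\phi(s)\ge s$ for $s\ge1$, we have $\E[a(t)]\le\E[a(t)^2]\le1/2$. Squaring the update gives:
\[
\Delta(t)\le\tfrac34-\tfrac12Q(t).
\]
Also $d(t)^2\le\max[a(t)^2,1]$, so $v(t)$ and $\E_t[\phi(d(t)^2)]$ are at most $3/2$. With $p(t)=Q(t)/4$, conditions (\ref{eq:dpp}), (\ref{eq:P}), and (H1) hold for $V=1$, $B=3/4$, $p^*=p_{min}=0$, and $\epsilon=1/4$.

By the second Borel--Cantelli lemma, with probability 1 we have $d(t)=\sqrt{s_t}-1$ infinitely often. So the time averages of $d(t)^2$ are unbounded. By Corollary \ref{cor:stability}, so are those of $Q(t)$ and $p(t)$.
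\end{IEEEproof}

\begin{IEEEproof}[Proof of part (b)]
The process runs in stages $j=1,2,\ldots$, with its natural filtration. Each stage has two phases.

In the first phase, $p(t)=0$ and $Q(t)$ takes independent fair $\pm1$ steps, so $\Delta(t)=1/2$. This phase takes at least one step, and ends on the first slot $t_j$ with $Q(t_j)^2\ge j(t_j+1)$. By the law of the iterated logarithm, $t_j$ is finite with probability 1.

The second phase lasts as long as $|Q(t)|\ge2V$. In it, $p(t)=1$, and $Q(t+1)$ has the sign of $Q(t)$ and satisfies $Q(t+1)^2=Q(t)^2-2V$. Then $\Delta(t)=-V$ and $|d(t)|\le2V/|Q(t)|\le1$.

In both phases $\Delta(t)+Vp(t)\le1/2$, and $p(t)$ and $|d(t)|$ are $\F_t$-measurable. So (\ref{eq:dpp}) and (\ref{eq:P}) hold, and $\Xi=0$. The second phase of stage $j$ lasts at least $(j(t_j+1)-4V^2)/(2V)$ slots. The ratio of this length to $t_j+1$ tends to infinity. Hence the time average of $p(t)$ at the end of stage $j$ tends to $1$.
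\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{now}
L.~Georgiadis, M.~J. Neely, and L.~Tassiulas.
Resource allocation and cross-layer control in wireless networks.
\emph{Foundations and Trends in Networking}, vol.~1, no.~1, 2006.

\bibitem{sno}
M.~J. Neely.
\emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}.
Morgan \& Claypool, 2010.

\bibitem{simple}
M.~J. Neely.
A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs.
arXiv:1412.0791, 2014.

\bibitem{source}
M.~J. Neely.
Queue stability and probability 1 convergence via Lyapunov optimization.
arXiv:1008.3519, 2010.

\bibitem{journal}
M.~J. Neely.
Stability and probability 1 convergence for queueing networks via Lyapunov optimization.
\emph{Journal of Applied Mathematics}, Article ID 831909, 2012.

\bibitem{ribeiro}
A.~Ribeiro.
Ergodic stochastic optimization algorithms for wireless communication and networking.
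\emph{IEEE Transactions on Signal Processing}, vol.~58, no.~12, 2010.

\bibitem{wyn}
X.~Wei, H.~Yu, and M.~J. Neely.
A probabilistic sample path convergence time analysis of drift-plus-penalty algorithm for stochastic optimization.
arXiv:1510.02973, 2015.

\bibitem{pr}
R.~Pemantle and J.~S. Rosenthal.
Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$.
\emph{Stochastic Processes and their Applications}, vol.~82, 1999.

\bibitem{mirror}
X.~Wei, H.~Yu, and M.~J. Neely.
Online primal-dual mirror descent under stochastic constraints.
arXiv:1908.00305, 2019.

\bibitem{yll}
K.~Yu, J.~Lee, and D.~Lee.
Constrained online convex optimization without Slater's condition.
arXiv:2606.31480, 2026.

\bibitem{blackwell}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, vol.~6, 1956.

\bibitem{es}
A.~Eryilmaz and R.~Srikant.
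Asymptotically tight steady-state queue length bounds implied by drift conditions.
\emph{Queueing Systems}, vol.~72, 2012.

\bibitem{ms}
S.~T. Maguluri and R.~Srikant.
Queue length behavior in a switch under the MaxWeight algorithm.
arXiv:1503.05872, 2015.

\bibitem{mp}
P.~Manselli and C.~Pucci.
Maximum length of steepest descent curves for quasi-convex functions.
\emph{Geometriae Dedicata}, vol.~38, 1991.

\bibitem{hh}
P.~Hall and C.~C. Heyde.
\emph{Martingale Limit Theory and Its Application}.
Academic Press, 1980.

\bibitem{chung}
K.~L. Chung.
Note on some strong laws of large numbers.
\emph{American Journal of Mathematics}, vol.~69, 1947.

\bibitem{rs}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some applications.
In \emph{Optimizing Methods in Statistics}, Academic Press, 1971.

\bibitem{neveu}
J.~Neveu.
\emph{Discrete-Parameter Martingales}.
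North-Holland, 1975.

\end{thebibliography}
\end{document}
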